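# Online Optimization with Predictions and Switching Costs: A Short Proof of the Fundamental Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the lower bound of Li, Qu and Li for online convex optimization with quadratic switching costs, which limits how fast dynamic regret can decay with the prediction window. We give a short, self-contained proof based on one change of variables. When the offline optimum is extrapolated linearly, it becomes a discounted average of future targets, and regret dominates the error in forecasting this average. No matrix inverse is estimated, and the horizon is not divided into blocks. The proof also improves the constant, removes a condition on the horizon, and applies to every compact convex action set and initial action. For small path lengths, where the bound as first stated fails, the same argument gives the correct quadratic dependence.**

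## I. Introduction

In online convex optimization with switching costs, a decision maker pays for each action and for each change of action. Since changes are costly, it helps to know future costs. Li, Qu and Li [1] quantified this benefit when the next $W$ cost functions are known. They designed gradient methods whose dynamic regret decays exponentially in $W$. They also established a fundamental limit [1, Theorem 6]: no online algorithm improves on the rate $\rho^{2W}$, where $\rho<1$ is determined by the condition number.

Their upper bounds follow from standard convergence rates. The fundamental limit, which is our subject, has a much longer proof. Two difficulties account for its length.

*Influence of the future:* One must show that a cost $W$ stages ahead moves the offline optimum by an amount of order $\rho^W$. In [1], this is done by estimating the inverse of a tridiagonal matrix.

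*Path length:* The adversary must surprise the algorithm many times on a limited movement budget. In [1], this is done with random targets that are constant on blocks of stages.

*Contribution of this paper:* We handle the first difficulty by studying $\hat x_t=x_t+\kappa(x_t-x_{t-1})$ in place of the action $x_t$. For a suitable $\kappa$, the optimality conditions become a first-order recursion, from which the factor $\rho^W$ can be read off. We handle the second by spending the budget on consecutive coin flips and comparing two instances at a time. The complete proof is in Section IV-B and relies on no outside result.

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and $[T]$ for $\{1,\dots,T\}$. For $v\in\mathbb R^n$, the segment $\{cv:0\le c\le1\}$ is denoted by $[0,v]$.

## II. Problem Formulation

We use the model of [1]. Let $X\subset\mathbb R^n$ be compact and convex with diameter $D>0$, and fix $x_0\in X$ and $\alpha,\beta>0$. The total cost of $x=(x_1,\dots,x_T)$ is

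$$C_1^T(x)=\sum_{t=1}^T\Big(f_t(x_t)+\frac\beta2\|x_t-x_{t-1}\|^2\Big).$$

An online algorithm $\mathcal A$ with window $W\ge0$ chooses $x_t^{\mathcal A}\in X$ knowing only those $f_s$ with $s\le t+W-1$. All trajectories start at $x_0$.

The class $\mathcal F_X(\alpha,l,G)$ consists of the $\alpha$-strongly convex functions on $X$ whose gradients are $l$-Lipschitz and have norm at most $G$. As in [1, Theorem 6], stage costs are taken from $\mathcal F_X(\alpha,\alpha,\alpha D)$. This class contains the tracking costs

$$f_t(x_t)=\frac\alpha2\|x_t-\theta_t\|^2,\qquad\theta_t\in X. \tag{1}$$

Define

$$Q_f=1+\frac{4\beta}{\alpha},\qquad \rho=\frac{\sqrt{Q_f}-1}{\sqrt{Q_f}+1},\qquad \kappa=\frac{\sqrt{Q_f}-1}{2}.$$

These constants satisfy

$$\beta=\alpha\kappa(\kappa+1),\qquad \rho=\frac{\kappa}{\kappa+1}. \tag{2}$$

### A. Performance Metric

Let $\theta_t$ be the minimizer of $f_t$ on $X$, and set $\theta_0=x_0$. The *path length* of the costs is $\sum_{t=1}^T\|\theta_t-\theta_{t-1}\|$. Let $x^*$ minimize $C_1^T$ on $X^T$. The *dynamic regret* is

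$$\mathrm{Reg}(\mathcal A,L_T)=\sup\big(C_1^T(x^{\mathcal A})-C_1^T(x^*)\big),$$

where the supremum is over cost sequences of path length at most $L_T$.

## III. Classic Approaches

### A. Estimating the Inverse Hessian

Theorem 6 of [1] states that every online algorithm satisfies

$$\mathrm{Reg}(\mathcal A,L_T)\ge\frac{\alpha D(1-\rho^2)^2}{128\,Q_f}\rho^{2W}L_T=\frac{\alpha(1-\rho)^4}{128}\rho^{2W}DL_T, \tag{3}$$

provided that $T\ge2W$ and $T\ge\log_\rho(\sqrt{1-\rho^2}/2)$. The statement allows all $L_T\in[0,DT]$. The proof is written for an interval $X$ centered at $x_0$ and for integer $L_T/D$. Some restriction on $L_T$ is needed, as Section V explains.

That proof uses the costs (1) and writes $x^*=H^{-1}\theta$ with $H$ tridiagonal. It approximates $H^{-1}$ by a Toeplitz matrix and bounds the errors arising at both ends of the horizon. It then draws random targets on blocks and estimates $\mathbb E\|x^{\mathcal A}-x^*\|^2$ through a trace. The revised paper [2], and the extensions to linear dynamics [3] and noisy predictions [4], also proceed through the coefficients of the map $\theta\mapsto x^*$. We keep the quadratic costs and the idea of random targets from [1], but we do not need to estimate these coefficients.

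### B. Linear Quadratic Control and Two-Point Arguments

In linear quadratic control, the optimal offline input is a state feedback plus a discounted sum of future disturbances. Regret can be expressed through squared deviations from that policy. See [5]–[7] for these ideas in the online setting, where they are developed with Riccati equations. Lemma 1 below is an elementary counterpart. Because we need only an inequality, a single constant $\kappa$ replaces the Riccati recursion.

Our last step, which compares instances that differ in one coordinate, is Assouad's method from statistics [8].

## IV. Lower Bound

### A. Main Result

**Theorem 1.** *Let $T\ge2W$ and $0\le L_T\le DT$. For every $X$ and $x_0$ as in Section II, every online algorithm $\mathcal A$ satisfies*

$$\mathrm{Reg}(\mathcal A,L_T)\ge\frac{\alpha(1-\rho)^2}{128}\,\rho^{2W}\min(D,L_T)\,L_T. \tag{4}$$

We compare this with (3) before proving it.

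First, (4) implies (3) whenever $L_T\ge(1-\rho)^2D$. For $L_T\ge D$, it is stronger by the factor $(1-\rho)^{-2}\ge Q_f/4$. The logarithmic condition on $T$ is not needed.

Second, we do not claim (3) for $L_T<(1-\rho)^2D$, since it is false for sufficiently small $L_T>0$. Section V shows that the quadratic dependence in (4) is the right one.

Finally, the hard distribution below does not depend on $\mathcal A$. By conditioning on the algorithm's random choices, (4) therefore extends to the expected regret of randomized algorithms.

### B. Proof

Translate $X$ so that $x_0=0$. For any trajectory $x$, define its extrapolation

$$\hat x_t=x_t+\kappa(x_t-x_{t-1}).$$

This quantity is used only in the analysis and need not lie in $X$.

**Lemma 1.** *Let $v\in X$, and consider the costs (1) with all $\theta_t\in[0,v]$.*

*i) The optimum $x^*$ depends linearly on $\theta$, and every $x_t^*$ lies in $[0,v]$.*

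*ii) For every $t\in[T]$,*

$$\hat x_t^*=(1-\rho)\sum_{s=t}^T\rho^{s-t}\theta_s+\rho^{T+1-t}x_T^*. \tag{5}$$

*iii) For every $x\in X^T$,*

$$C_1^T(x)-C_1^T(x^*)\ge\frac\alpha4\sum_{t=1}^T\|\hat x_t-\hat x_t^*\|^2. \tag{6}$$

*Proof.* i) Projection onto $[0,v]$ is nonexpansive and fixes $x_0$ and every $\theta_t$. Hence projecting all actions increases no term of $C_1^T$. The unique minimizer over $\mathbb R^{nT}$ therefore lies in $[0,v]^T\subseteq X^T$ and equals $x^*$. Thus $x^*$ is the unique solution of $\nabla C_1^T(x)=0$, a system that is linear and homogeneous in $(x,\theta)$.

ii) Put $x_{T+1}^*=x_T^*$ and $\Delta_t=x_t^*-x_{t-1}^*$. Then $\hat x_t^*=x_t^*+\kappa\Delta_t$ and $\hat x_{t+1}^*=x_t^*+(\kappa+1)\Delta_{t+1}$. By (2), the $t$th equation of $\nabla C_1^T(x^*)=0$ reads

$$\theta_t=x_t^*+\kappa(\kappa+1)(\Delta_t-\Delta_{t+1})=(\kappa+1)\hat x_t^*-\kappa\hat x_{t+1}^*.$$

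Equivalently, $\hat x_t^*=(1-\rho)\theta_t+\rho\hat x_{t+1}^*$. Iterating up to $\hat x_{T+1}^*=x_T^*$ gives (5).

iii) Let $e_t=x_t-x_t^*$, so that $e_0=0$. Since $C_1^T$ is quadratic and its gradient vanishes at $x^*$,

$$C_1^T(x)-C_1^T(x^*)=\sum_{t=1}^T\Big(\frac\alpha2\|e_t\|^2+\frac\beta2\|e_t-e_{t-1}\|^2\Big)\ge\frac\alpha4\sum_{t=1}^T\|e_t+\kappa(e_t-e_{t-1})\|^2.$$

The inequality uses $\beta\ge\alpha\kappa^2$ and $\|a\|^2+\|b\|^2\ge\frac12\|a+b\|^2$. □

*Proof of Theorem 1:* Assume $L_T>0$, and let $\delta=\min(D,L_T)$ and $m=\lceil L_T/(2D)\rceil$. Then

$$L_T/2\le m\delta\le L_T,\qquad m\le\lceil T/2\rceil\le T-W.$$

For the first pair of inequalities, note that $m=1$ if $L_T\le2D$, while $m\le L_T/(2D)+1\le L_T/D$ otherwise.

One endpoint of a diameter of $X$ has norm at least $D/2$. By convexity, $X$ contains a point $v$ with $\|v\|=\delta/2$. Draw $\theta_{W+1},\dots,\theta_{W+m}$ independently and uniformly from $\{0,v\}$, set all other targets to $0$, and use the costs (1). Every outcome has path length at most $2\sum_t\|\theta_t\|\le m\delta\le L_T$.

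Fix $t\in[m]$, and pair the outcomes that differ only in $\theta_{t+W}$. The algorithm has not seen this target by stage $t$, so $\hat x_t^{\mathcal A}$ takes the same value $z$ on both members of a pair.

Let $u$ and $u'$ be the values of $\hat x_t^*$ when $\theta_{t+W}=0$ and $\theta_{t+W}=v$, respectively. By linearity, $u'-u$ is given by (5) for the sequence whose only nonzero target is $\theta_{t+W}=v$. By part i), it is thus $(1-\rho)\rho^Wv$ plus a nonnegative multiple of $v$. Consequently,

$$\frac{\|z-u\|^2+\|z-u'\|^2}{2}\ge\frac{\|u'-u\|^2}{4}\ge\frac{(1-\rho)^2\rho^{2W}\delta^2}{16}.$$

Average over the pairs, sum over $t\in[m]$, and apply (6):

$$\mathrm{Reg}(\mathcal A,L_T)\ge\frac\alpha4\sum_{t=1}^m\mathbb E\|\hat x_t^{\mathcal A}-\hat x_t^*\|^2\ge\frac{\alpha(1-\rho)^2}{64}\rho^{2W}m\delta^2.$$

Since $m\delta\ge L_T/2$, this proves (4). □

## V. Small Path Length

This section explains why $\min(D,L_T)$ appears in Theorem 1. The distinction between large and small path lengths is already made in [2].

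**Proposition 1.** *i) If $W\ge1$, then for every $X$ the rule $x_t=\theta_t$ has dynamic regret at most $\beta L_T^2/2$.*

*ii) If $X$ is an interval in $\mathbb R$, then for every $W\ge0$ the rule $x_t=\theta_{t-1}$ has dynamic regret at most $(\alpha+\beta)L_T^2/2$.*

*Proof.* See Appendix A. □

Hence no positive bound linear in $L_T$, including (3), can hold as $L_T\to0$ on the interval used in [1]. When $W\ge1$, changing the action set does not help. In both cases, Theorem 1 has the correct order in $L_T$.

One case remains if [1, Theorem 6] is read as allowing the action set to be chosen. When $W=0$, the linear bound does hold on a thin set that depends on $L_T$, a device used in [2]. We include this case for completeness.

**Proposition 2.** *Let $W=0$ and $0<L_T\le D$. There are a compact convex set $X\subset\mathbb R^2$ of diameter $D$ and a point $x_0\in X$ for which every online algorithm satisfies $\mathrm{Reg}(\mathcal A,L_T)\ge\alpha DL_T/(8Q_f)$. In particular, (3) holds.*

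*Proof.* See Appendix B. □

## VI. Conclusion

We have derived the fundamental limit of Li, Qu and Li from a first-order recursion and a comparison of two instances. The rate has a direct interpretation. An online algorithm implicitly forecasts a discounted average of the targets, the first unseen target has weight at least $(1-\rho)\rho^W$ in that average, and the forecast error is paid quadratically. A natural next question is whether a similar change of variables shortens the lower bound for general linear dynamics [3].

## Appendix

### A. Proof of Proposition 1

For every admissible cost sequence, $C_1^T(x^*)\ge\sum_tf_t(\theta_t)$ and $\sum_t\|\theta_t-\theta_{t-1}\|^2\le L_T^2$. Both rules pay at most $\beta L_T^2/2$ in switching costs. This proves i).

For ii), strong convexity and smoothness with the same constant force $f_t'(x)=\alpha(x-c_t)$ for some $c_t\in\mathbb R$. The bound $|f_t'|\le\alpha D$ at both endpoints of $X$ gives $c_t\in X$, so $c_t=\theta_t$. Therefore

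$$\sum_{t=1}^T\big(f_t(\theta_{t-1})-f_t(\theta_t)\big)=\frac\alpha2\sum_{t=1}^T(\theta_t-\theta_{t-1})^2\le\frac\alpha2L_T^2.$$

Adding the switching costs proves ii). □

### B. Proof of Proposition 2

Let $X$ be the convex hull of $(\pm L_T/2,0)$ and $(0,\pm D/2)$, and let $x_0=0$. For a uniform random sign $\varepsilon$, take

$$f_1(x)=\frac\alpha2\|x-(\varepsilon D/2,0)\|^2,\qquad f_t(x)=\frac\alpha2\|x\|^2\quad(t\ge2).$$

The set $X$ lies in the disc of radius $D/2$ about the origin, so these costs belong to $\mathcal F_X(\alpha,\alpha,\alpha D)$. Their minimizers on $X$ are $\theta_1=(\varepsilon L_T/2,0)$ and $\theta_t=0$ for $t\ge2$. The path length is thus at most $L_T$.

Since $x_1^{\mathcal A}$ does not depend on $\varepsilon$, the algorithm's expected cost is at least $\alpha D^2/8$. Let $r=\alpha L_T/(2\alpha+4\beta)\le L_T/2$. The feasible trajectory that plays $(\varepsilon r,0)$ and then stays at $0$ costs at most $\frac\alpha2(D/2-r)^2+\beta r^2$. Hence

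$$\mathrm{Reg}(\mathcal A,L_T)\ge\frac{\alpha Dr}{2}-\frac{(\alpha+2\beta)r^2}{2}=\frac{\alpha r(2D-L_T)}{4}\ge\frac{\alpha Dr}{4}\ge\frac{\alpha DL_T}{8Q_f}.\qquad\square$$
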